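# Tight Bounds on the Size of Pseudo-random Sets for Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\epsilon$-approximation for combinatorial rectangles is a multiset in $\{0,\ldots,m-1\}^n$ that gives every product set its correct volume to within $\epsilon$. Much is known about constructing such sets, and less about how small they can be. For $\epsilon$ below an absolute constant, we show that the least size is $\Theta(m\log n/\epsilon^2)$ whenever $m\ge\epsilon^{-3}$ and $n\ge2$, and whenever $m\ge\ln(1/\epsilon)$ and $n\ge\epsilon^{-400}$. The same holds for $m,n\ge\epsilon^{-\delta}$, with all constants depending on $\delta>0$. Under similar conditions we obtain tight bounds for rectangles with at most $k$ nontrivial dimensions. Some such condition is needed: for prime powers $m$ with $mn=\epsilon^{-o(1)}$, asymptotically smaller sets exist.

**Key words and phrases.** Rectangles, pseudorandomness, lower bounds, discrepancy, seed length, approximations of distributions.

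## 1 Introduction

A pseudorandom set replaces independent random choices by one choice from a short list. The length of the list determines both the number of random bits used and the cost of derandomization. We ask how short the list can be when the tests are rectangles.

Let $\mathcal R^n_m$ consist of the sets $S_1\times\cdots\times S_n$ with $S_i\subseteq\{0,\ldots,m-1\}$. Let $\mathcal R^n_{m,k}$ be the subclass in which at most $k$ of the $S_i$ are proper subsets, and let $\mathrm{BOXES}_{k,n,m}$ be the further subclass in which every $S_i$ is an interval. Following Even et al. [10] and Armoni et al. [3], Auer, Long and Srinivasan [4] constructed $\epsilon$-approximations for $\mathcal R^n_{m,k}$, using approximations for $\mathrm{BOXES}_{k,n,m}$ as a component. Later work [16, 12, 13] brought the number of random bits down to $O((\log\log n+\log(m/\epsilon))\log\log(m/\epsilon))$. We determine, over a wide range of parameters, the size at which such improvements must stop. Throughout, $\epsilon$ is at most a small absolute constant.

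**(a) Combinatorial rectangles.** A standard argument shows that $O(m\log n/\epsilon^2)$ random points suffice for $\mathcal R^n_m$. (The figure $O(mn/\epsilon)$ quoted in [4] for random sets should read $O(mn/\epsilon^2)$.) The lower bounds that we know of treat $m$ and $n$ separately. Linial, Luby, Saks and Zuckerman [15] proved $\Omega(m+\log n+1/\epsilon)$ for $\epsilon\ge m^{-n}$, even for hitting sets. For $m\gg\epsilon^{-2}$, two dimensions already force $\Omega(m/\epsilon^2)$, by the arguments used for graph discrepancy and extractors [8, 18]. For $n\ge\epsilon^{-2}$, bounds for codes and for perturbed identity matrices give $\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$ [17, 2, 1].

We show that the least size is $\Theta(m\log n/\epsilon^2)$ in each of the following ranges:

- $m\ge\epsilon^{-3}$ and $n\ge2$;
- $m\ge\ln(1/\epsilon)$ and $n\ge\epsilon^{-400}$;
- $m,n\ge\epsilon^{-\delta}$, where the constants, including the upper limit on $\epsilon$, depend on $\delta>0$.

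Thus the costs of $m$ and $\log n$ multiply, and the factor $\log(1/\epsilon)$ lost by the coding bounds is recovered. In these ranges the optimal number of random bits is
$$\log_2m+\log_2\ln n+2\log_2(1/\epsilon)\pm O(1).$$

**(b) Few nontrivial dimensions.** Put $\kappa=\min\{k,m\}$. For $\mathcal R^n_{m,k}$ we show that the least size is
$$\Theta\left(\frac{m\log\kappa+\kappa\log n}{\epsilon^2}\right)$$
if $m\ge\epsilon^{-3}$ and $k\ge\ln(1/\epsilon)$. The same holds if $\kappa\ge\epsilon^{-\delta}$, with constants depending on $\delta$.

**(c) Axis-aligned rectangles.** The second term above is already forced by boxes. If $\kappa\ge\ln(1/\epsilon)$ and $n\ge(\kappa/\epsilon)^{100}$, the least size for $\mathrm{BOXES}_{k,n,m}$ is $\Theta(\kappa\log n/\epsilon^2)$. Related results for boxes in $[0,1]^n$ are the $\Omega(n/\epsilon)$ bound of Hinrichs [14] and the recent $\Omega(\epsilon^{-2})$ bound of Dick [6] for $n$ a fixed power of $1/\epsilon$. Like [1] and [6], we use the rank of a Gram matrix. We apply the rank bound $\Theta(\kappa)$ times while building a box one face at a time, and a potential function makes the gains add up.

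**(d) Very small error.** For prime powers $m$ with $mn=\epsilon^{-o(1)}$, we show that unions of cosets of linear codes achieve size $o(m\log n/\epsilon^2)$. When $m=n\ge\ln^{10}(1/\epsilon)$ is a prime power, the optimal saving is exponential in $\log(1/\epsilon)/\log m$.

All our lower bounds allow arbitrary nonnegative weights on the points. Our upper bounds are existential, and we have not optimized the exponents in the hypotheses. Outside the stated ranges we do not determine the size to within a constant factor. In particular, for $m=k=2$ the problem is essentially that of binary codes with all relative distances in $1/2\pm\epsilon$, and there we only recover the known bound.

## 2 Definitions

We assume $m\ge2$, $2\le k\le n$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le10^{-4}$ is a sufficiently small absolute constant. Implied constants are absolute unless stated otherwise. Write $[m]=\{0,\ldots,m-1\}$ and
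$$\kappa=\min\{k,m\},\qquad V=m\ln\kappa+\kappa\ln n,\qquad t=\left\lceil\frac{\ln(1/\epsilon)}{\ln\kappa}\right\rceil.$$

Let $U$ be the uniform distribution on $[m]^n$. The letter $\mu$ always denotes a distribution on $[m]^n$, and $N$ is the size of its support. We write $\mu(f)$ for the expectation of $f$, and identify sets with their indicators.

Say that $\mu$ *$\epsilon$-fools* a class $\mathcal C$ if $|\mu(R)-U(R)|\le\epsilon$ for all $R\in\mathcal C$. An *$\epsilon$-approximation* is a multiset whose uniform distribution does so, and $\mathrm{size}(\mathcal C,\epsilon)$ is the least size of one. A *slab* in dimension $i$ is a set $\{x:x_i=a\}$.

**Lemma 1** *Let $\mu$ $\epsilon$-fool $\mathcal R^n_{m,k}$. Let $f(x)=\prod_{i\in I}f_i(x_i)$ with $|I|\le k$, where $\ell$ of the factors take values in $\{-1,1\}$ and the rest in $[0,1]$. Then $|\mu(f)-U(f)|\le2^\ell\epsilon$.*

**Proof:** A factor of the first kind is a difference of two indicators, and a factor of the second kind is an average of indicators. Expand the product. □

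**Lemma 2** *We have $\mathrm{size}(\mathcal R^n_{m,k},\epsilon)=O(V/\epsilon^2)$. If $n\ge\kappa/\epsilon$, then $\mathrm{size}(\mathrm{BOXES}_{k,n,m},\epsilon)=O(\kappa\ln n/\epsilon^2)$.*

**Proof:** This is a routine sampling argument, given in Appendix A. □

## 3 A lower bound for axis-aligned rectangles

**Theorem 3** *Suppose $n\ge(\kappa/\epsilon)^{100}$. If $\mu$ $\epsilon$-fools $\mathrm{BOXES}_{k,n,m}$, then*
$$N=\Omega\left(\frac{\kappa\ln n}{\epsilon^2}\min\left\{1,\frac{\kappa}{\ln(1/\epsilon)}\right\}\right).$$
*If also $\kappa\ge\ln(1/\epsilon)$, then $\mathrm{size}(\mathrm{BOXES}_{k,n,m},\epsilon)=\Theta(\kappa\ln n/\epsilon^2)$.*

We begin with a form of Welch's inequality [19]. Let $P_s(z)=\sum_{d=0}^{2s+1}z^d/d!$. Since the degree is odd, Taylor's theorem gives $P_s(z)\le e^z$ for all real $z$.

**Lemma 4** *Let $u_j\in\mathbf R^N$ be finitely many vectors with $\|u_j\|^2\ge a>0$, and let $(w_j)$ be a probability vector. Let $g>0$ and $s=\lceil g\rceil$. If $a^2\ge4g(N+s)$, then*
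$$\sum_{i,j}w_iw_jP_s(\langle u_i,u_j\rangle)\ge2^g.$$

**Proof:** Put $\sigma_d=\sum_{i,j}w_iw_j\langle u_i,u_j\rangle^d$. This equals $\|\sum_jw_ju_j^{\otimes d}\|^2$, so it is nonnegative.

For $d\le s$, consider the positive semidefinite matrix $M=\sum_jw_ju_j^{\otimes d}(u_j^{\otimes d})^T$. Its trace is at least $a^d$. Its range consists of symmetric tensors, so its rank is at most $\binom{N+d-1}{d}\le(N+s)^d/d!$. Hence
$$\sigma_{2d}=\operatorname{tr}M^2\ge\frac{(\operatorname{tr}M)^2}{\operatorname{rank}M}\ge(4g)^dd!.$$
Since $(2d)!\le4^d(d!)^2$, the sum in the lemma is at least
$$\sum_{d=0}^s\frac{g^d}{d!}\ge(1+g/s)^s\ge2^g.\qquad\square$$

### 3.1 Adding one face to a box

Fix $\mu$ as in Theorem 3. Let $q=\lfloor m/\kappa\rfloor/m$ and $\beta=q/(1-q)$. Then $1/(2\kappa)\le q\le1/\kappa$ and $1/(2\kappa)\le\beta\le1$.

Define $v_j(x)=-1$ if $x_j<qm$, and $v_j(x)=\beta$ otherwise. For a set $F$ of dimensions, put
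$$W_F=\prod_{j\in F}(1+v_j),\qquad\rho(F)=\mu(W_F).$$
The function $W_F$ is the indicator of a box divided by its volume $(1-q)^{|F|}$. Since $(1-q)^\kappa\ge1/4$,
$$|\rho(F)-1|\le4\epsilon\qquad\text{whenever }|F|\le\kappa.\tag{1}$$
For $j\notin F$, write $F+j$ for $F\cup\{j\}$, and define the *increment*
$$y_j(F)=\rho(F+j)-\rho(F)=\mu(W_Fv_j).$$
Finally, set
$$r=\lfloor(\kappa+1)/3\rfloor,\qquad\tau=10\epsilon/r,\qquad L=\lceil\kappa^2/\epsilon\rceil.$$
Note that $\kappa/4\le r\le\kappa/2$, $3r-1\le\kappa$ and $n\ge L^{50}$.

**Lemma 5** *(i) Some $F_0$ with $|F_0|\le r-1$ has $y_j(F_0)\ge-\tau$ for all $j\notin F_0$.*

*(ii) If $|F|\le2r-1$, then fewer than $L$ dimensions $j\notin F$ have $y_j(F)>\tau$.*

**Proof:** If (i) failed, we could start from $\emptyset$ and add $r$ dimensions in turn, each with increment below $-\tau$. The resulting set would have $\rho<1-10\epsilon$, contradicting (1).

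For (ii), suppose that $L$ such dimensions exist, and let $\bar v\ge-1$ be the average of their functions $v_j$. Draw $j_1,\ldots,j_r$ from them uniformly and independently. By Bernoulli's inequality,
$$\mathbf E\,\mu\Big(W_F\prod_{a=1}^r(1+v_{j_a})\Big)=\mu\big(W_F(1+\bar v)^r\big)\ge\rho(F)+r\tau\ge1+6\epsilon.$$
The quantity averaged on the left is always at most $(1-q)^{-\kappa}\le4$. By (1), it is at most $1+4\epsilon$ when the $j_a$ are distinct. A repetition has probability at most $r^2/(2L)\le\epsilon/8$. So the left side is at most $1+4.5\epsilon$, a contradiction. □

### 3.2 The potential function

Let
$$h=\frac{\ln n}{50}\min\left\{1,\frac r{\ln L}\right\},\qquad\theta=h/\tau.$$
Since $n\ge L^{50}$, we have $h\ge1$. Define
$$A(F)=\{j\notin F:y_j(F)\le\tau\},\qquad\Psi(F)=\sum_{j\in A(F)}e^{\theta y_j(F)}.$$
By definition $\Psi(F)\le ne^h$. We show that if the support is small, then $\Psi$ can be driven past this limit.

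**Lemma 6** *Suppose $N\le10^{-6}hr/\epsilon^2$. If $|F|\le2r-2$ and $\Psi(F)\ge ne^{-h}/2$, then $\Psi(F+i)\ge e^{3h/r}\Psi(F)$ for some $i\notin F$.*

**Proof:** For $j\in A(F)$, let $w_j=e^{\theta y_j(F)}/\Psi(F)$, so that $w_j\le2e^{2h}/n$. Let $u_j\in\mathbf R^N$ have coordinates $\sqrt{\theta\mu(x)W_F(x)}\,v_j(x)$, where $x$ ranges over the support of $\mu$. Then $\langle u_i,u_j\rangle=\theta\mu(W_Fv_iv_j)$, which has absolute value at most $2\theta$. For $i\ne j$,
$$\langle u_i,u_j\rangle=\theta\big(y_j(F+i)-y_j(F)\big).\tag{2}$$
Using $v_j^2=\beta-(1-\beta)v_j$ and $\tau\le40\epsilon/\kappa$, we also get
$$\|u_j\|^2\ge\theta\big(\beta(1-4\epsilon)-\tau\big)\ge\frac\theta{4\kappa}\ge\frac h{160\epsilon}.$$

Take $g=6h/r$ and $s=\lceil g\rceil\le7h$. Then $N+s\le1.1\cdot10^{-6}hr/\epsilon^2$, so $4g(N+s)\le(h/(160\epsilon))^2$. By Lemma 4, some $i\in A(F)$ satisfies
$$\sum_{j\in A(F)}w_jP_s(\langle u_i,u_j\rangle)\ge2^g\ge e^{4h/r}\ge e^{3h/r}+h/r.\tag{3}$$

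By (2) and $P_s(z)\le e^z$, the terms of (3) with $j\in A(F+i)$ total at most $\Psi(F+i)/\Psi(F)$.

Every other term has $j=i$ or $y_j(F+i)>\tau$, so by Lemma 5(ii) there are at most $L$ of them. Since $2\theta=gr^2/(30\epsilon)\le sL$, each value of $P_s$ is at most $P_s(sL)\le L^{2s+1}e^s$. These terms therefore total at most
$$2e^sL^{2s+2}e^{2h}/n\le L^{5s}e^{2h}/n.$$
By the choice of $h$,
$$6s\ln L+2h\le6\ln L+\frac{36h\ln L}r+2h\le\frac{44}{50}\ln n.$$
So their total is at most $L^{-s}\le h/r$. Comparing with (3) proves the lemma. □

**Proof of Theorem 3:** Lemma 5 gives $\Psi(F_0)\ge(n-r-L)e^{-h}\ge ne^{-h}/2$. If $N\le10^{-6}hr/\epsilon^2$, we may apply Lemma 6 $r$ times, starting from $F_0$. This produces a set with $\Psi\ge ne^{2h}/2>ne^h$, which is impossible.

Hence $N>10^{-6}hr/\epsilon^2$. The stated bound follows from $r\ge\kappa/4$ and $\ln L\le4\max\{\kappa,\ln(1/\epsilon)\}$. Lemma 2 gives the matching upper bound. □

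## 4 Lower bounds for combinatorial rectangles

We can now state our main theorem.

**Theorem 7** *Let $\mu$ $\epsilon$-fool $\mathcal R^n_{m,k}$.*

*(i) If $m\ge\epsilon^{-3}$ and $k\ge\min\{n,\ln(1/\epsilon)\}$, then $N=\Omega(V/\epsilon^2)$.*

*(ii) If $k\ge m\ge\ln(1/\epsilon)$ and $n\ge\epsilon^{-400}$, then $N=\Omega(V/\epsilon^2)$.*

*(iii) If $\kappa\ge\ln^{10}(1/\epsilon)$, then $N\ge2^{-O(t)}V/\epsilon^2$.*

If $\kappa\ge\epsilon^{-\delta}$ and $\epsilon$ is small in terms of $\delta$, then (iii) applies with $t\le\lceil1/\delta\rceil$. Also, $V=\Theta(m\ln n)$ when $k=n$. Together with Lemma 2, this gives the following.

**Corollary 8** *We have $\mathrm{size}(\mathcal R^n_m,\epsilon)=\Theta(m\ln n/\epsilon^2)$ if $m\ge\epsilon^{-3}$, or if $m\ge\ln(1/\epsilon)$ and $n\ge\epsilon^{-400}$. For each $\delta>0$, the same holds if $m,n\ge\epsilon^{-\delta}$ and $\epsilon\le\epsilon_0(\delta)$, with constants depending on $\delta$.*

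Theorem 3 accounts for the term $\kappa\ln n$ of $V$, so our task is to obtain $m\ln\kappa$. We choose random signs in some dimensions, and select the slabs in the other dimensions on which these signs are most unbalanced. This plan is classical for graphs [9, 18]. The difficulty here is that slabs from different dimensions overlap, so their imbalances do not simply add. We deal with the overlaps by monotonicity in Section 4.1, and by a one-sided expansion of the logarithm in Section 4.2.

### 4.1 Large alphabets

**Lemma 9** *If $m\ge\epsilon^{-3}$ and $\mu$ $\epsilon$-fools $\mathcal R^n_{m,k}$, then $N=\Omega(m\ln\kappa/\epsilon^2)$.*

We use two standard facts about normal variables. The first is Gebelein's inequality [11]: if $Z,Z'$ are jointly normal and standard with correlation $c\ge0$, then $\mathrm{Cov}(f(Z),f(Z'))\le c\,\mathrm{Var}f(Z)$.

For the second, let $\Phi$ be the standard normal distribution function. For $K\ge1$, let $\tau_1<\tau_2<\tau_3<\tau_4$ be the points at which $\Phi^K$ equals $0.05,0.1,0.9,0.95$. Then
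$$\tau_{j+1}-\tau_j=\Theta\big(1/\sqrt{\ln(2K)}\big)\qquad(j=1,2,3).\tag{4}$$
This holds because the maximum of $K$ independent standard normals, suitably centered and multiplied by $\sqrt{2\ln K}$, converges in law to the Gumbel distribution.

**Proof of Lemma 9:** Let $K=\min\{k-1,\lfloor m^{1/10}\rfloor\}$ and $D=100N/m$. Since $\ln(2K)=\Omega(\ln\kappa)$, it suffices to show that $D=\Omega(\ln(2K)/\epsilon^2)$. We may assume $K\sqrt{D/m}\le0.01$, since otherwise $D\ge10^{-4}m^{4/5}\ge10^{-4}m^{2/15}/\epsilon^2$.

Call a slab *heavy* if it contains more than $D$ support points, and *light* otherwise. Each dimension has at most $m/100$ heavy slabs. Call a support point *good* if its slab in dimension 1 is light. The good points have measure at least $0.99-\epsilon$, and in particular $D\ge1$.

We assign a random score to each slab $T$ in dimensions $2,\ldots,K+1$. Let $\Gamma_T=\{x_1:x\in T\text{ is good}\}$ if $T$ is light, and $\Gamma_T=\emptyset$ if $T$ is heavy. Take independent standard normals $\xi_a$ ($a\in[m]$) and $\zeta_T$, and define the score
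$$Z_T=\frac1{\sqrt D}\Big(\sum_{a\in\Gamma_T}\xi_a+\sqrt{D-|\Gamma_T|}\,\zeta_T\Big).$$
Each score is standard normal. Let $Y(x)$ be the largest score among the $K$ scored slabs containing $x$. Then $R_\tau=\{x:Y(x)\le\tau\}$ is a rectangle for every real $\tau$.

Within one dimension, each $a$ belongs to at most $D$ of the sets $\Gamma_T$. So the correlations of a given score with all the scores of its dimension are nonnegative and sum to at most $D$. By Gebelein's inequality, the fraction of slabs in that dimension with score at most $\tau$ has variance at most $D/m$. Its mean is $\Phi(\tau)$, and $U(R_\tau)$ is the product of $K$ such fractions. Therefore
$$|\mathbf E\,\mu(R_\tau)-\Phi(\tau)^K|\le\epsilon+K\sqrt{D/m}\le0.02.\tag{5}$$

Draw $x$ from $\mu$, independently of the normals. Let $\mathcal E$ be the event that all of the following hold.

- The point $x$ is good. This fails with probability at most $0.02$.
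- $|\xi_{x_1}|\ge1/2$. This fails with probability at most $0.39$.
- $\tau_2<Y(x)\le\tau_3$. By (5), this fails with probability at most $0.24$.
- No heavy scored slab containing $x$ has score above $\tau_1$. The union of all heavy slabs with such scores has expected volume at most $K(1-\Phi(\tau_1))/100\le(\ln20)/100$, and its complement is a rectangle. So this fails with probability at most $0.04$.

Thus $\Pr(\mathcal E)\ge0.3$.

Now choose $\tau$ uniformly from $[\tau_1,\tau_4]$, independently of everything else. Put $\psi(y)=\Pr(\tau\ge y)$ and $H(x)=-\operatorname{sgn}\xi_{x_1}$. By Lemma 1,
$$\mathbf E\,\mu(HR_\tau)\le2\epsilon+\mathbf E|U(H)|\le2\epsilon+m^{-1/2}\le3\epsilon.\tag{6}$$
Let $Y^\pm$ be the value of $Y(x)$ when $\xi_{x_1}$ is replaced by $\pm|\xi_{x_1}|$. Averaging over this sign gives
$$\mathbf E\,\mu(HR_\tau)=\tfrac12\mathbf E\big[\psi(Y^-)-\psi(Y^+)\big].$$
The bracket is never negative, because $Y^-\le Y^+$.

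On $\mathcal E$, changing the sign of $\xi_{x_1}$ moves the scores of all light scored slabs containing $x$ by the same amount, which is at least $D^{-1/2}$ in absolute value. The scores of the heavy ones stay at most $\tau_1$. So $Y(x)$ starts in $(\tau_2,\tau_3]$, and either moves by at least $D^{-1/2}$ or falls to at most $\tau_1$. On $\mathcal E$ the bracket is therefore at least
$$\frac{\min\{D^{-1/2},\ \tau_2-\tau_1,\ \tau_4-\tau_3\}}{\tau_4-\tau_1}.$$
With (4) and (6), this yields $\min\{\sqrt{\ln(2K)/D},1\}=O(\epsilon)$. Since $\epsilon_0$ is small, $D=\Omega(\ln(2K)/\epsilon^2)$. □

### 4.2 Smaller alphabets

**Lemma 10** *If $\kappa\ge\ln^{10}(1/\epsilon)$ and $\mu$ $\epsilon$-fools $\mathcal R^n_{m,k}$, then $N\ge2^{-O(t)}m\ln\kappa/\epsilon^2$.*

Assume these hypotheses throughout this subsection. By the choice of $\epsilon_0$, $\kappa$ exceeds any absolute constant that we need. Also $t\le\kappa^{1/10}$ and $\kappa^{-t}\le\epsilon$. Set $\ell=4t$ and $\alpha=\kappa^{-1/2}$, and note that $2e\ell\le\kappa^{1/8}$.

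Call a slab $T$ in dimensions $\ell+1,\ldots,\kappa$ *regular* if $|m\mu(T)-1|\le4\epsilon$ and $T$ contains at most $4N/m$ support points. In each dimension $\sum_T|\mu(T)-1/m|\le2\epsilon$, so at most $m/2$ slabs fail the first condition. At most $m/4$ fail the second. Hence there are at least $\kappa m/8$ regular slabs.

A *sign product* is a function $H(x)=\prod_{i=1}^\ell h_i(x_i)$ with $h_i:[m]\to\{-1,1\}$. We first show that a nearly balanced sign product cannot be strongly biased in one direction on many regular slabs.

**Lemma 11** *Let $H$ be a sign product with $|U(H)|\le\epsilon$. Let $G$ be a set of at most $m/\alpha$ regular slabs, and let $w=\alpha\sum_{T\in G}1_T$. Then $|\mu(Hw)|\le2\cdot32^\ell\epsilon$.*

**Proof:** Let $\lambda=U(w)\le1$ and $z=1-e^{\lambda-w}$, so that $w=\lambda-\ln(1-z)$. Write $w=P+\Delta$, where
$$P=\lambda+\sum_{j=1}^{2\ell-1}\frac{z^j}j,\qquad\Delta=\int_0^z\frac{y^{2\ell-1}}{1-y}\,dy.$$
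Whatever the sign of $z$, we have $0\le\Delta\le|z|^{2\ell-1}|w-\lambda|$. Since $\lambda-w\le1$, we also have $|z|\le e|w-\lambda|$. Hence $\Delta\le e^{2\ell}(w-\lambda)^{2\ell}$.

Under $U$, the function $w$ is a sum of independent $\{0,\alpha\}$-valued variables, one per dimension, with total variance at most $\alpha$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $U(e^{\pm(w-\lambda)/\sqrt\alpha})\le e$. Since $\cosh y\ge y^{2\ell}/(2\ell)!$, it follows that
$$U(\Delta)\le e(2e\ell)^{2\ell}\alpha^\ell\le e\kappa^{-\ell/4}\le3\epsilon.$$

Next, $P$ is a linear combination of the functions $e^{-jw}$, $0\le j<2\ell$. The absolute values of its coefficients sum to at most $\sum_{j<2\ell}(1+e)^j\le16^\ell$. Each $e^{-jw}$ is a product of $[0,1]$-valued functions of the single coordinates $\ell+1,\ldots,\kappa$. By Lemma 1 and $U(HP)=U(H)U(P)$,
$$|\mu(P)-U(P)|\le16^\ell\epsilon,\qquad|\mu(HP)|\le(16^\ell+32^\ell)\epsilon.$$

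Regularity gives $\mu(w)\le U(w)+4\epsilon$. So $\mu(\Delta)=\mu(w)-\mu(P)\le(7+16^\ell)\epsilon$. Since $\Delta\ge0$ and $|H|=1$, we conclude that
$$|\mu(Hw)|\le|\mu(HP)|+\mu(\Delta)\le2\cdot32^\ell\epsilon.\qquad\square$$

In the other direction, a small support forces many slabs to be biased. Define
$$p=\left\lceil\frac{\ln\kappa}{2\ell\ln9}\right\rceil,\qquad D=p+\lfloor4N/m\rfloor,\qquad\eta=\frac14\sqrt{p/D}.$$

**Lemma 12** *There is a sign product $H$ with $|U(H)|\le\epsilon$ such that $\mu(H\mid T)\ge\eta$ for at least $9^{-\ell}m/(64\alpha)$ regular slabs $T$.*

**Proof:** Choose all values $h_i(a)$ uniformly and independently. Fix a regular $T$ and let $Z=\mu(H\mid T)$. Padding with zero weights, we can write $Z=\sum_{j=1}^Dc_jH(x^{(j)})$ for a probability vector $c$.

Every product of values of $H$ has expectation 0 or 1. The expectation is 1 if each index $j$ occurs an even number of times. Hence $\mathbf EZ^{2p}\ge\mathbf E(\sum_jc_j\sigma_j)^{2p}$, where the $\sigma_j$ are independent uniform signs.

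The right side is convex and symmetric in $c$, so it is least when all $c_j=1/D$. Counting only the terms in which $p$ indices occur twice each, we get
$$\mathbf EZ^{2p}\ge D^{-2p}\binom Dp\frac{(2p)!}{2^p}\ge\left(\frac{2p}{e^2D}\right)^p\ge(2\eta)^{2p}.$$

The variable $Z$ is a homogeneous multilinear polynomial of degree $\ell$ in independent uniform signs. For such polynomials, Bonami's inequality [5] states that $\|Z\|_b\le((b-1)/(a-1))^{\ell/2}\|Z\|_a$ for $1<a\le b$. Thus $\mathbf EZ^{4p}\le9^{p\ell}(\mathbf EZ^{2p})^2$. Negating $h_1$ shows that $Z$ is symmetric. The Paley–Zygmund inequality for $Z^{2p}$ now gives
$$\Pr(Z\ge\eta)\ge\tfrac12(1-4^{-p})^2\,9^{-p\ell}\ge9^{-\ell}\alpha/4.$$

Finally, $\mathbf E\,U(H)^2=m^{-\ell}$. So
$$\Pr(|U(H)|>\epsilon)\le m^{-\ell}\epsilon^{-2}\le\kappa^{-\ell/2}\le9^{-\ell}\alpha/8.$$
For each regular $T$, the events $Z\ge\eta$ and $|U(H)|\le\epsilon$ therefore hold together with probability at least $9^{-\ell}\alpha/8$. Sum over the regular slabs, of which there are at least $\kappa m/8$, and use $\alpha\kappa=1/\alpha$. □

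**Proof of Lemma 10:** Take $H$ from Lemma 12, and let $G$ consist of $\lceil9^{-\ell}m/(64\alpha)\rceil\le m/\alpha$ of the slabs it provides. Each has measure at least $1/(2m)$, so $\mu(Hw)\ge9^{-\ell}\eta/128$. Lemma 11 then gives $\eta\le256\cdot288^\ell\epsilon$. That is, $D\ge C^{-t}p/\epsilon^2$ for an absolute constant $C$.

Since $C^t\le C\kappa^{t-1}\le C/\epsilon$ and $\epsilon_0$ is small, we have $D\ge2p$. Hence $4N/m\ge D/2$. The lemma follows because $p\ge\ln\kappa/(18t)$. □

### 4.3 Combining the bounds

**Proof of Theorem 7:** For (i), Lemma 9 supplies the term $m\ln\kappa$. If $n\ge(\kappa/\epsilon)^{100}$, then $\kappa\ge\ln(1/\epsilon)$, and Theorem 3 supplies the term $\kappa\ln n$. Otherwise $\ln n=O(\ln m)$, and $\kappa\ln n=O(m\ln\kappa)$ because $2\le\kappa\le m$.

For (ii), we may assume $m<\epsilon^{-3}$ by (i). Then $\kappa=m$, $n\ge(m/\epsilon)^{100}$ and $V\le2m\ln n$, so Theorem 3 suffices.

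For (iii), Lemma 10 supplies the term $m\ln\kappa$. If $n\ge(\kappa/\epsilon)^{100}$, Theorem 3 supplies the other term. Otherwise $\ln n\le100(t+1)\ln\kappa$, so $V=O(tm\ln\kappa)$, and the factor $t$ is absorbed in $2^{-O(t)}$. □

## 5 Smaller sets for very small error

The exponential loss in Theorem 7(iii) cannot be avoided. To show this, we sample whole cosets of linear codes in place of single points. Dick and Pillichshammer have similarly combined independently shifted lattices with Bernstein's inequality, for boxes (see the account in [7]). Here the codes are chosen to cancel the low-degree Fourier coefficients, which reduces the variance.

**Theorem 13** *If $m$ is a prime power, then for every integer $s\ge1$,*
$$\mathrm{size}(\mathcal R^n_m,\epsilon)=O\left((2/3)^s\,\frac{m\ln n}{\epsilon^2}+\frac{(mn)^{s+2}}\epsilon\right).$$

For $R=S_1\times\cdots\times S_n$, let $u(R)=\sum_i(m-|S_i|)$, and call $\lceil u(R)/m\rceil$ the *level* of $R$. Then $U(R)\le e^{-u(R)/m}$. Counting the sets of omitted slabs shows that at most $(en)^{\lambda m}$ rectangles have level $\lambda$. Level 0 contains only $[m]^n$, which we may ignore.

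We use Bernstein's inequality in the following form. An average of $M$ independent copies of a $[0,1]$-valued variable with variance at most $\sigma^2$ differs from its mean by more than $\gamma$ with probability at most
$$2\exp\big(-M\gamma^2/(2\sigma^2+\gamma)\big).\tag{7}$$

**Proof of Theorem 13:** Identify $[m]$ with the field $\mathbf F_m$. Let $Q=m^d$ be the least power of $m$ that is at least $2(mn)^s$, so that $Q\le(mn)^{s+1}$.

Choose a uniform $n\times d$ matrix $A$, conditioned on $A^Ta\ne0$ for every nonzero $a\in\mathbf F_m^n$ of Hamming weight $|a|\le s$. There are at most $(mn)^s$ such vectors, so the conditioning event has probability at least $1/2$. Consequently $\Pr(A^Ta=0)\le2/Q$ for every $a\ne0$.

Choose $b\in\mathbf F_m^n$ uniformly and independently, and consider the multiset $B=\{Az+b:z\in\mathbf F_m^d\}$. Fix a rectangle $R$ of level $\lambda$ and a nontrivial additive character $\chi$. The fraction of $B$ that lies in $R$ is
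$$\sum_{a:\,A^Ta=0}\hat R(a)\chi(a\cdot b),$$
where the $\hat R(a)$ are the Fourier coefficients of $R$. This fraction has mean $U(R)$ and variance at most $(2/Q)\sum_{|a|>s}|\hat R(a)|^2$.

With $p_i=|S_i|/m$, Parseval's identity in each coordinate gives
$$\sum_a(3/2)^{|a|}|\hat R(a)|^2=\prod_ip_i\Big(1+\frac{1-p_i}2\Big)\le e^{-u(R)/(2m)}\le\frac2\lambda.$$
So the variance is at most $\sigma_\lambda^2=4(2/3)^s/(Q\lambda)$.

Take the multiset union of $M$ independent copies of $B$. Let $\Lambda_\lambda$ be $\lambda+1$ plus the natural logarithm of the number of rectangles of level $\lambda$. Suppose that
$$M\ge(2\sigma_\lambda^2+\epsilon)\Lambda_\lambda/\epsilon^2\qquad\text{for }1\le\lambda\le n.$$
By (7), the union then fails to be an $\epsilon$-approximation with probability at most $\sum_{\lambda\ge1}2e^{-\lambda-1}<1$. Since $\Lambda_\lambda$ is both $O(\lambda m\ln n)$ and $O(mn)$, we can take
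$$M=O\left(\frac{(2/3)^sm\ln n}{Q\epsilon^2}+\frac{mn}\epsilon\right).$$
The union has $MQ$ points. □

**Corollary 14** *There are absolute constants $c,C>0$ such that, if $m\ge\ln^{10}(1/\epsilon)$ is a prime power and $t=\lceil\ln(1/\epsilon)/\ln m\rceil$, then*
$$2^{-Ct}\,\frac{m\ln m}{\epsilon^2}\le\mathrm{size}(\mathcal R^m_m,\epsilon)\le C\,2^{-ct}\,\frac{m\ln m}{\epsilon^2}.$$

**Proof:** The lower bound is Theorem 7(iii). For $t<8$, the upper bound is Lemma 2. For $t\ge8$, apply Theorem 13 with $s=\lfloor(t-5)/3\rfloor$. Since $m^{3s+4}\le m^{t-1}<1/\epsilon$, the second term there is at most $m^{-s}/\epsilon^2$. □

## A Proof of Lemma 2

We use the levels defined in Section 5. The number of members of $\mathcal R^n_{m,k}$ of level $\lambda\ge1$ is at most
$$\min\{(en)^{\lambda m},\ n^k(ek)^{\lambda m}\}\le e^{3\lambda V}.$$
Draw $M\ge48V/\epsilon^2$ independent uniform points, and let $\lambda_0=\lceil\ln(2/\epsilon)\rceil$.

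If $R$ has level $\lambda\le\lambda_0$, then both $U(R)$ and $\epsilon/2$ are at most $e^{1-\lambda}\le1/\lambda$. By (7), the error on $R$ exceeds $\epsilon/2$ with probability at most $2e^{-M\epsilon^2\lambda/12}\le2e^{-4\lambda V}$. Since $\sum_{\lambda\ge1}2e^{-\lambda V}<1$, some sample has error at most $\epsilon/2$ on all these rectangles.

A rectangle $R$ of higher level is contained in a member $R'$ of the class with $u(R')=\lambda_0m$, and $U(R')\le\epsilon/2$. So the volume and the sample frequency of $R$ both lie in $[0,\epsilon]$. This proves the first claim.

The second claim follows from the first if $m\le k$. If $k<m$, let $g=\lceil4k/\epsilon\rceil$, and cut $[m]$ into at most $g$ intervals of at most $\lceil m/g\rceil$ elements each. Rounding the faces of a box inward or outward to this grid changes its volume by at most $2k/g\le\epsilon/2$. It therefore suffices to have error at most $\epsilon/2$ on the grid boxes with at most $k$ nontrivial dimensions. There are at most $n^k(g+1)^{2k}=n^{O(k)}$ of these, so (7) and a union bound show that $O(k\ln n/\epsilon^2)$ points suffice. □
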